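# Mind Changes in Parallel Learning of Automatic Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parallel learner receives texts for $n$ distinct languages and must identify at least $m$ of them. Jain and Kinber showed that, for large automatic classes, only the difference $n-m$ matters, both for finite learning and for learning in the limit. We ask what happens if each text has its own allowance of $c$ mind changes. We show that one text out of $n$ can be learnt iff the class does not contain $n$ disjoint subclasses that each require more than $c$ mind changes. If mind changes are counted for all texts jointly, this packing condition is replaced by the dual covering condition. For general $m$ we find an exact frequency law: all classes of $r$ languages are learnable with $c$ mind changes per text iff $m/n\le (c+1)/(r-n+1)$. The optimal learner maintains a semistandard Young tableau. It follows that, for every $c\geq 0$, the difference $n-m$ does not determine learnability, even for infinite automatic classes.

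*Keywords:* Inductive Inference, Automatic Classes, Parallel Learning, Mind Changes.

## 1. Introduction

In this paper we study $(m,n)$-learning with a bounded number of mind changes. Parallel learning was introduced for recursive functions in [KSVW95], and Kummer and Stephan [KS94] analysed its inclusion problems by means of finite games. Jain and Kinber [JK16] developed the model for the automatic classes of languages of [JLS12]. They characterized finite $(m,n)$-learning by characteristic samples, and $(m,n)$-learning in the limit by tell-tale sets. For infinite classes, both characterizations depend only on $n-m$.

The finite learner of [JK16] announces its $n$ conjectures at the same moment. Does it matter if it may answer one text now and another later, still giving at most one answer per text?

Consider two texts for distinct members of the chain $\{0\}\subset\{0,1\}\subset\{0,1,2\}$. Two simultaneous conjectures can both be made wrong. A learner that answers separately waits until the contents seen are two different members of the chain, and conjectures the smaller one on its text. If this is refuted, then the targets are the two largest languages. The learner waits for the datum $2$ and answers the other text correctly.

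More generally, a bound of $c$ mind changes can be imposed on each text (*separate* counting) or on the whole tuple of conjectures (*joint* counting). For a single text such bounds are well understood [CS83, LZ93, LS06]. To our knowledge, their two parallel versions have not been compared. Call a class *$c$-hard* if no learner, recursive or not, identifies it from one text with at most $c$ mind changes. Our main results for automatic classes are the following.

1. With separate counting, a class is $(1,n)$-learnable iff it does not have $n$ pairwise disjoint $c$-hard subclasses (Theorem 8).
2. With joint counting, it is $(1,n)$-learnable iff some set of fewer than $n$ languages meets all its $c$-hard subclasses (Theorem 10). The case $c=0$ is due to [JK16].
3. With separate counting, all classes of $r$ languages are $(m,n)$-learnable iff $m(r-n+1)\le n(c+1)$ (Theorem 13).

For instance, suppose all but one of the languages of a finite class are presented, and one answer per text is allowed. Then $\lfloor n/2\rfloor$ texts can always be learnt by separate answers, whereas simultaneous answers may not secure even one.

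For separate counting on infinite classes, we also settle the three questions around which [JK16] is organized:

a) $(m,n)$-learnability does not in general imply $(m+1,n+1)$-learnability, for any $c$;

b) $(m+1,n+1)$-learnability implies $(m,n)$-learnability;

c) $(m,n+1)$-learnability does not imply $(m,n)$-learnability.

The answer to a) is the opposite of that for finite learning and for learning in the limit.

Section 2 fixes notation. Section 3 defines the criteria and shows that they are decidable. Sections 4 and 5 prove the packing and covering characterizations. Section 6 proves the frequency law, and Section 7 treats infinite classes.

## 2. Preliminaries

Languages are subsets of $\Sigma^*$ for a finite alphabet $\Sigma$, and $\subset$ denotes proper inclusion. We write $L[k]=\{w\in L:|w|\le k\}$. A class $\mathcal L=\{L_\alpha:\alpha\in I\}$ is *automatic* if $I$ is regular and a finite automaton reading $\alpha$ and $w$ synchronously decides whether $w\in L_\alpha$. Deleting finitely many languages from an automatic class leaves an automatic class.

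**Lemma 1.** [KN95, BG00] *A relation that is first-order definable from automatic relations is automatic, and an automaton for it can be computed from the definition. In particular, first-order sentences about given automatic relations are decidable.*

Let $L\in\mathcal L$ and let $D\subseteq L$ be finite. With respect to $\mathcal L$, the set $D$ is a *characteristic sample* for $L$ if no other member of $\mathcal L$ contains $D$. It is a *tell-tale set* for $L$ if no $L'\in\mathcal L$ satisfies $D\subseteq L'\subset L$ [Ang80].

By a *tuple* we mean a sequence $X=(X_1,\dots,X_n)$ of pairwise distinct members of $\mathcal L$. We write $X[k]\subseteq Y$ if $X_j[k]\subseteq Y_j$ for every $j$. Throughout, $0<m\le n$ and $c\ge0$ are integers.

## 3. Parallel Learning with Bounded Mind Changes

A *text* for $L$ is an infinite sequence of words and pause symbols in which exactly the words of $L$ occur. A *learner* is a recursive function that reads initial segments of $n$ texts and outputs $n$ entries. Each entry is either an index in a hypothesis space or the symbol ?. The initial output is $(?,\dots,?)$. Our positive results use the given indexing as the hypothesis space, and our negative results hold for every hypothesis space.

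**Definition 2.** (Part (a) is from [JK16], based on [Gol67, KSVW95].) Each condition below is required for all texts for all tuples from $\mathcal L$.

(a) A learner $(m,n)$-**TxtEx**-learns $\mathcal L$ if its output converges and at least $m$ of the limiting entries are correct. The other limiting entries may be ?.

(b) It $(m,n)$-$\mathbf{Sep}_c$-learns $\mathcal L$ if, in addition to (a), each entry changes at most $c+1$ times.

(c) It $(m,n)$-$\mathbf{Joint}_c$-learns $\mathcal L$ if, in addition to (a), the output as a whole changes at most $c+1$ times.

The first of the $c+1$ changes is the initial conjecture. For $n=1$, both (b) and (c) are ordinary learning with at most $c$ mind changes. The criterion $(m,n)$-$\mathbf{Joint}_0$ is the criterion $(m,n)$-**TxtFin** of [JK16].

We describe both criteria by a game. A *state* is a pair $(H,g)$, where $H\in(\mathcal L\cup\{?\})^n$ lists the current conjectures and $g$ is the remaining budget. Initially $H=(?,\dots,?)$.

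- For separate counting, $g=(g_1,\dots,g_n)$, and initially every $g_j$ is $c+1$. A *move at $X$* selects a nonempty set of indices $j$ with $g_j>0$. For each of them it sets $H_j=X_j$ and decreases $g_j$ by one.
- For joint counting, $g$ is a number, initially $c+1$. If $g>0$, a *move at $X$* replaces $H$ arbitrarily and decreases $g$ by one.

**Definition 3.** By recursion on the budget, a tuple $X$ is *bad* for $(H,g)$ if

(i) $H_j=X_j$ for fewer than $m$ indices $j$, and

(ii) for every move at $X$ and every $k$, some tuple $Y\supseteq X[k]$ is bad for the resulting state.

**Theorem 4.** *For either way of counting, an automatic class is $(m,n)$-learnable with $c$ mind changes iff no tuple is bad for the initial state. This is decidable from $m,n,c$ and the automata for the class.*

**Proof.** Represent $k$ by a word of length $k$. For each fixed budget, badness is then first-order definable, so Lemma 1 gives all the decidability needed.

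Suppose no tuple is bad for the initial state. The learner maintains a state $(H,g)$ and outputs indices for $H$. While reading the texts, it searches for $X$, $k$ and a move at $X$ such that each $X_j[k]$ has appeared in the $j$-th text and no $Y\supseteq X[k]$ is bad for the resulting state. Whenever the search succeeds, it makes that move.

The true tuple $Z$ is never bad for the current state, and only finitely many moves are made. In the last state $Z$ satisfies (ii), since otherwise the search would succeed again. Hence $Z$ violates (i), and the learner is correct on $m$ texts.

Conversely, suppose $\mathbf M$ learns the class and some tuple is bad for the initial state. We maintain a finite input, a state $(H,g)$, and a tuple $X$ that is consistent with the input and bad for the state. Extend the input along texts for $X$ until $\mathbf M$ is correct in $m$ places. Let $H^*$ list the languages it now conjectures, with ? for entries that denote no member of $\mathcal L$.

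For joint counting, make the move $H:=H^*$. For separate counting, select those $j$ with $H^*_j=X_j\ne H_j$. By (i), this changes $H$. Each change of $H$, or of $H_j$, witnesses a further change of the output of $\mathbf M$, or of its $j$-th entry. So the move is within the budget. By (ii), some tuple consistent with the extended input is bad for the new state. The process therefore continues forever, which is impossible with a finite budget. ∎

## 4. $(1,n)$-$\mathbf{Sep}_c$-learnability

**Definition 5.** For a class $\mathcal K$, let $\mathcal K^{(0)}=\mathcal K$. Let $\mathcal K^{(t+1)}$ consist of those $L\in\mathcal K$ such that every finite subset of $L$ is contained in some member of $\mathcal K^{(t)}-\{L\}$. We call $\mathcal K$ *$c$-hard* if $\mathcal K^{(c+1)}\neq\emptyset$.

The *packing number* $\nu_c(\mathcal L)$ is the supremum of the sizes of finite families of pairwise disjoint $c$-hard subclasses of $\mathcal L$. The *covering number* $\tau_c(\mathcal L)$ is the least size of a finite $\mathcal S\subseteq\mathcal L$ such that $\mathcal L-\mathcal S$ is not $c$-hard, or $\infty$ if there is no such $\mathcal S$.

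Thus $\mathcal K^{(t+1)}$ arises from $\mathcal K^{(t)}$ by deleting the languages that have a characteristic sample with respect to $\mathcal K^{(t)}$. A superclass of a $c$-hard class is $c$-hard. By a theorem of Luo and Schulte [LS06], this definition of hardness agrees with the one in the introduction. A finite class is $c$-hard iff it contains a chain of $c+2$ languages.

An infinite class can be hard without any inclusions between its members, so we need a substitute for chains. Given numbers $\kappa_t(L)$ for $t\ge1$ and $L\in\mathcal L$, a *$t$-path* is a sequence $(L_0,\dots,L_t)$ in $\mathcal L$ such that
$$L_i[\kappa_{t-i}(L_i)]\subseteq L_{i+1}\ne L_i\qquad(0\le i<t).$$
Final segments of paths are paths. Two paths are *disjoint* if they share no language.

**Lemma 6.** *The numbers $\kappa_t(L)$ can be chosen so that the following holds. For every $t$-path $(L_0,\dots,L_t)$ with $t\geq1$, every $k$ and every finite $\mathcal F\subseteq\mathcal L$, there is a $t$-path $(L_0,L'_1,\dots,L'_t)$ such that $L_0[k]\subseteq L'_1$ and each $L'_i$ either equals $L_i$ or lies outside $\mathcal F$.*

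**Proof.** Suppose $\kappa_1,\dots,\kappa_{t-1}$ have been chosen, and fix $L$. Let $P_k$ be the set of $(t-1)$-paths $(L_1,\dots,L_t)$ with $L[k]\subseteq L_1\ne L$. These sets decrease with $k$.

Call a $(t-1)$-path $p$ *replaceable* if, for all $k$ and all finite $\mathcal F$, some path in $P_k$ has in each coordinate either the same language as $p$ or a language outside $\mathcal F$. It suffices to find a $P_k$ all of whose members are replaceable, and to set $\kappa_t(L)=k$.

If there is none, choose a non-replaceable $p_k\in P_k$ for every $k$. Pass to an infinite subsequence on which each coordinate either is constant or takes no value twice. Any path in this subsequence is then replaceable, as witnessed by the later ones. This is a contradiction. ∎

We fix such numbers. They need not be computable.

**Lemma 7.** *(a) Every $c$-hard subclass of $\mathcal L$ contains a $(c+1)$-path.*

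*(b) If $\mathcal L$ has $n$ pairwise disjoint $(c+1)$-paths, then $\nu_c(\mathcal L)\ge n$.*

*(c) If some $L\in\mathcal L$ has no tell-tale set, then $\nu_c(\mathcal L)=\tau_c(\mathcal L)=\infty$.*

**Proof.** (a) If $\mathcal K$ is $c$-hard, choose suitable $L_i\in\mathcal K^{(c+1-i)}$ successively, using Definition 5.

(b) We build sets of paths $Q_1,\dots,Q_n$ such that no language occurs in two of them. Initially $Q_j$ consists of the $j$-th given path and its final segments. A *task* consists of a number $k$ and a $t$-path, $t\ge1$, already in some $Q_j$. To serve it, apply Lemma 6 with $\mathcal F$ the set of all languages used so far, and add the resulting path and its final segments to $Q_j$. This preserves disjointness.

Serve the tasks one at a time so that every task is eventually served, and let $\mathcal K_j$ be the class of languages occurring in $Q_j$. By induction on $t$, the first member of every $t$-path in $Q_j$ lies in $\mathcal K_j^{(t)}$. Hence every $\mathcal K_j$ is $c$-hard.

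(c) Choose $A_k\in\mathcal L$ with $L[k]\subseteq A_k\subset L$. Each language occurs only finitely often in this sequence, so we may pass to a subsequence without repetitions. Every infinite subclass $\mathcal K$ of that subsequence satisfies $\mathcal K^{(1)}=\mathcal K$ and is therefore $c$-hard. ∎

**Theorem 8.** *An automatic class $\mathcal L$ is $(1,n)$-$\mathbf{Sep}_c$-learnable iff $\nu_c(\mathcal L)<n$.*

**Proof.** Suppose $\mathcal K_1,\dots,\mathcal K_n$ are pairwise disjoint $c$-hard subclasses. We show, by induction on $\sum g_j$, that $X$ is bad for $(H,g)$ whenever $X_j\in\mathcal K_j^{(g_j)}$ and $X_j\ne H_j$ for all $j$.

Consider a move at $X$ and a number $k$. For each selected $j$, choose $Y_j\in\mathcal K_j^{(g_j-1)}-\{X_j\}$ containing $X_j[k]$. For the other $j$, put $Y_j=X_j$. By induction, $Y$ is bad for the new state, so $X$ is bad for $(H,g)$. By Theorem 4, $\mathcal L$ is not learnable.

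Conversely, suppose $\mathcal L$ is not learnable, so that some tuple is bad for the initial state. By Lemma 7(c), we may assume that all languages have tell-tale sets. By Lemma 7(b), the following claim completes the proof.

**Claim 9.** *If $X$ is bad for $(H,g)$, then for every $k$ there are pairwise disjoint paths $p_1,\dots,p_n$ such that $p_j$ is a $g_j$-path all of whose members contain $X_j[k]$.*

We use induction on $\sum g_j$. If the sum is zero, take $p_j=(X_j)$. Otherwise choose $i$ with $g_i>0$ such that $X_i$ is minimal under inclusion in $\{X_j:g_j>0\}$. Increase $k$ so that

- $k\ge\kappa_{g_i}(X_i)$,
- $X_i[k]$ is a tell-tale set for $X_i$, and
- $X_j[k]\not\subseteq X_i$ whenever $X_j\not\subseteq X_i$.

Make the move that selects only $i$, and let $Y\supseteq X[k]$ be bad for the resulting state. Since $m=1$, we have $Y_i\ne X_i$, and hence $Y_i\not\subseteq X_i$. Choose $k'\ge k$ with $Y_i[k']\not\subseteq X_i$. The induction hypothesis for $Y$ and $k'$ gives paths $q_1,\dots,q_n$.

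Let $p_i$ be $X_i$ followed by $q_i$. This is a $g_i$-path. If $X_j\subset X_i$, then $g_j=0$ by minimality, and we put $p_j=(X_j)$. For the remaining $j$, put $p_j=q_j$.

Every member of $p_j$ contains $X_j[k]$. The newly inserted languages are pairwise distinct subsets of $X_i$, while no language retained from the paths $q_j$ is a subset of $X_i$. Thus the paths are pairwise disjoint. ∎

## 5. $(1,n)$-$\mathbf{Joint}_c$-learnability

For $c=0$, the next theorem follows from [JK16, Theorems 25 and 29]. We replace the bipartite matchings used there by paths in a layered graph, and we adapt the reassignment argument of [JK16, Lemma 24]. For finite classes, the underlying duality is closely related to the Greene–Kleitman theorem [GK76] and its proof by network flows [Fra80].

**Theorem 10.** *An automatic class $\mathcal L$ is $(1,n)$-$\mathbf{Joint}_c$-learnable iff $\tau_c(\mathcal L)<n$.*

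**Proof.** Suppose $\mathcal K=\mathcal L-\mathcal S$ is not $c$-hard and $|\mathcal S|<n$. By Lemma 7(c), all languages in $\mathcal L$ have tell-tale sets.

For $L\in\mathcal L$, let $\rho(L)$ be the least $t$ such that some finite $D_L\subseteq L$ is contained in no member of $\mathcal K^{(t)}$. Then $0\le\rho(L)\le c+1$, and $D_L\subseteq L'$ implies $\rho(L')\le\rho(L)$.

If $L\in\mathcal K$, say $L\in\mathcal K^{(t)}-\mathcal K^{(t+1)}$, then $\rho(L)>t$. In this case, add to $D_L$ a characteristic sample with respect to $\mathcal K^{(t)}$ and a tell-tale set with respect to $\mathcal L$. Any $L'\ne L$ in $\mathcal L$ that contains $D_L$ then contains a word $w\notin L$, and no member of $\mathcal K^{(t)}$ contains $D_L\cup\{w\}$. Hence $\rho(L')<\rho(L)$.

Assume that $X^0$ is bad for the initial state. The successive moves $H:=X^t$ yield tuples $X^0,\dots,X^{c+1}$ with
$$D_{X^t_j}\subseteq X_j^{t+1}\ne X_j^t\qquad(1\le j\le n,\ 0\le t\le c).$$
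For each $j$, take the largest $t$ with $\rho(X_j^t)+t\le c+1$. We claim that
$$X_j^t\in\mathcal S\quad\text{and}\quad t=c+1-\rho(X_j^t).$$
If $t=c+1$, this holds because $\rho(X_j^t)=0$. Otherwise
$$c+1-t\le\rho(X_j^{t+1})\le\rho(X_j^t)\le c+1-t,$$
so $\rho$ does not decrease at this step, and the claim again follows.

Thus the language assigned to $j$ determines $t$. Since each $X^t$ has distinct members, different $j$ are assigned different members of $\mathcal S$. This contradicts $|\mathcal S|<n$, so $\mathcal L$ is learnable by Theorem 4.

For the converse, suppose $\tau_c(\mathcal L)\ge n$. A *$t$-system* is a list of $n$ $t$-paths whose $i$-th members are pairwise distinct for each $i$. Applying Lemma 6 to one path of a system, with $\mathcal F$ the set of languages in the system, again gives a system.

Regard the $(c+1)$-paths as the directed paths from the first to the last layer of a graph on $\mathcal L\times\{0,\dots,c+1\}$. By Lemma 7(a), every set $U$ of fewer than $n$ vertices is avoided by such a path $p_U$. Finitely many of these paths already suffice. Indeed, generate sets $U$ of size less than $n$ from $\emptyset$ by repeatedly adding one vertex of $p_U$. A set meeting all the resulting paths $p_U$ must have at least $n$ vertices.

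Menger's theorem [Men27] says that, in a finite directed graph, the maximum number of vertex-disjoint paths between two vertex sets equals the minimum size of a vertex set meeting all such paths. It therefore provides a $(c+1)$-system.

Call a tuple $X$ *$t$-mobile* if, for every $k$, there is a $t$-system whose $j$-th path begins with a superset of $X_j[k]$ for each $j$. We have just shown that a $(c+1)$-mobile tuple exists.

**Claim 11.** *If $X$ is $t$-mobile and $t\ge1$, then for all $H$ and $k$ there is a $(t-1)$-mobile tuple $Y\supseteq X[k]$ with $Y_j\ne H_j$ for all $j$.*

Take a $t$-system with paths $(A_j,B_j,\dots)$, where $X_j[k]\subseteq A_j$. Choose $k'\ge k$ such that $A_j[k']\subseteq A_l$ implies $A_j\subseteq A_l$ for all $j,l$. By Lemma 6 we may assume $A_j[k']\subseteq B_j$ for all $j$. Then $B_j=A_l$ implies $A_j\subset A_l$.

Consequently, the indices split into maximal runs $j_1,\dots,j_s$ with $B_{j_a}=A_{j_{a+1}}$. For such a run, put $C_a=A_{j_a}$ for $a\le s$, and $C_{s+1}=B_{j_s}$. These languages are pairwise distinct, also across runs, and
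$$C_1\subset\dots\subset C_s,\qquad C_s[k']\subseteq C_{s+1}.$$

Mark the numbers $a\le s$ with $H_{j_a}=C_a$, and also mark $s+1$. For unmarked $a$, put $Y_{j_a}=C_a$. For marked $a\le s$, put $Y_{j_a}=C_{a'}$, where $a'$ is the next marked number. Then $Y$ is a tuple, $X[k]\subseteq Y$, and $Y_j\neq H_j$ for all $j$.

On each run, $Y$ uses all but one of $C_1,\dots,C_{s+1}$. We may therefore renumber the paths so that $Y_j\in\{A_j,B_j\}$ for all $j$. Given $k''$, apply Lemma 6 to the paths with $Y_j=A_j$, so that their second members contain $Y_j[k'']$. Deleting the first member of every path now shows that $Y$ is $(t-1)$-mobile. This proves the claim.

By the claim and induction on $g$, a $g$-mobile tuple that differs from $H$ in every place is bad for $(H,g)$. Hence some tuple is bad for the initial state, and $\mathcal L$ is not learnable. ∎

## 6. $(m,n)$-$\mathbf{Sep}_c$-learnability of Finite Classes

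A chain of $r\geq c+1$ languages has covering number $r-c-1$. So if more than $c$ of its languages are absent from the input, a learner with joint counting cannot guarantee even one correct answer. We now show that separate counting guarantees a fixed proportion of correct answers.

A *skew shape* is the difference of two nested Young diagrams. A filling of it with integers is *semistandard* if rows weakly increase to the right and columns strictly increase downwards. In a semistandard filling of a rectangle, the cells whose entries lie in a given interval form a skew shape. We need the symmetry of skew Schur functions in the following form.

**Lemma 12.** ([BK72]; see [Sta99, Theorem 7.10.2].) *Suppose a skew shape has a semistandard filling with entries from a finite interval $J$, in which each $i\in J$ occurs $\mu_i$ times. Then, for every permutation $\pi$ of $J$, it has a semistandard filling in which $\pi(i)$ occurs $\mu_i$ times for each $i\in J$.*

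**Theorem 13.** *Suppose $0<m\le n\le r$. Every automatic class of $r$ languages is $(m,n)$-$\mathbf{Sep}_c$-learnable if*
$$m(r-n+1)\le n(c+1).$$
*If this inequality fails, then no chain of $r$ languages is $(m,n)$-$\mathbf{Sep}_c$-learnable.*

**Proof.** Put $d=r-n$.

*Necessity.* Suppose a learner succeeds on $K_1\subset\dots\subset K_r$. Start with the targets $K_1,\dots,K_n$, and proceed in rounds $s=0,\dots,d$. In each round, present the current targets until at least $m$ conjectures are correct, and record the corresponding pairs (text, language).

If $s<d$, perform a *shift*: each correctly conjectured target is replaced by the next larger correctly conjectured target, and the largest is replaced by $K_{n+s+1}$. The targets remain distinct and consistent with the data. Since a text never returns to a recorded language, no pair is recorded twice. Each text occurs in at most $c+1$ pairs, so $m(d+1)\le n(c+1)$.

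*Sufficiency.* Number the languages $K_1,\dots,K_r$ so that $K_p\subset K_q$ implies $p<q$. Choose $k$ such that $K_p[k]\subseteq K_q$ implies $K_p\subseteq K_q$. The learner ignores words longer than $k$. It acts only when the contents seen are $K_{p_1}[k],\dots,K_{p_n}[k]$ for distinct $p_1,\dots,p_n$. We then say that text $j$ is at *position* $p_j$. Positions never decrease, and they eventually become the true ones. Exactly $d$ positions are vacant.

The passage from one observed configuration to the next can be divided into *steps*, in each of which one text jumps to the nearest vacant position above it. To see this, consider the highest text that has not reached its new position. That position is vacant, since all higher texts have reached their own new positions. So this text can take a step without overshooting. The learner processes the steps internally, charging itself for all intermediate conjectures.

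Say that a text has *rank* $i$ if its position is the $i$-th lowest occupied one. Let $b(i)$ be the number of vacant positions below that text. Then $b:\{1,\dots,n\}\to\{0,\dots,d\}$ is weakly increasing.

The learner maintains a semistandard filling $U$ of a rectangle with $m$ rows and columns $0,\dots,d$, with entries in $\{1,\dots,n\}$. An entry $i$ in column $\beta$ is a plan to answer the text of rank $i$ when $b(i)=\beta$. The invariants are as follows.

(I1) If $i$ occurs in column $b(i)$, then the current conjecture on the text of rank $i$ is the language at its position.

(I2) The text of rank $i$ has at least as many conjectures left as there are occurrences of $i$ in columns greater than $b(i)$.

These invariants guarantee $m$ correct conjectures. For each row $u$, the map $\beta\mapsto b(U(u,\beta))$ is a weakly increasing map of $\{0,\dots,d\}$ into itself, so it has a fixed point. Thus every row contains an entry $i$ in column $b(i)$. Different rows give different $i$, because a column has no repeated entries. Now apply (I1) to the final configuration.

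To initialize $U$, let $q=\min(c+1,d+1)$. Fill the rectangle row by row with $q$ copies of $1$, then $q$ copies of $2$, and so on, until it is full. Since $m(d+1)\le nq$, no entry exceeds $n$. Since $q\le d+1$, columns strictly increase. At the first observed configuration, make the conjectures required by (I1). Then (I2) holds because $q\le c+1$.

It remains to preserve the invariants. Suppose the text of rank $i$ takes a step. Put $\beta=b(i)<d$, and let $i'$ be the largest rank with $b(i')=\beta$. The step cyclically permutes the texts with ranks in $J=\{i,\dots,i'\}$, and it changes $b$ to $\beta+1$ on $J$. All other texts keep their positions, ranks and values of $b$.

Let $\theta$ be the skew shape formed by the cells with entries in $J$. We refill it in two parts.

- The cells of $\theta$ in columns greater than $\beta$ form a skew shape. By Lemma 12, refill this part so that the new rank of each text occurs as often as its old rank did.
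- In each remaining column, refill the cells of $\theta$ from the top with $i,i+1,i+2,\dots$.

We check that the result is semistandard. A column of $\theta$ has at most $|J|$ cells, so all new entries lie in $J$. Comparisons with cells outside $\theta$ are therefore unaffected. Within $\theta$, columns strictly increase, and rows weakly increase to the right of column $\beta$.

Now consider two horizontally adjacent cells of $\theta$, the left one in a column at most $\beta$. If the left cell has $u$ cells of $\theta$ above it, its entry is $i+u$. Since $\theta$ is a skew shape, the right cell has at least $u$ cells of $\theta$ above it. Its entry is therefore at least $i+u$, as required.

After the refilling, each text with rank in $J$ has enough conjectures left for all occurrences of its new rank in columns $\beta+1,\dots,d$. If its rank occurs in column $\beta+1$, the learner spends one of them on the language at its position. This restores (I1) and (I2). ∎

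## 7. $(m,n)$-$\mathbf{Sep}_c$-learnability of Infinite Classes

We first answer question b).

**Theorem 14.** *If an infinite automatic class $\mathcal L$ is $(m+1,n+1)$-$\mathbf{Sep}_c$-learnable, then it is $(m,n)$-$\mathbf{Sep}_c$-learnable.*

**Proof.** For every $L\in\mathcal L$, the class $\mathcal L-\{L\}$ is $(m,n)$-$\mathbf{Sep}_c$-learnable: supply a recursive text for $L$ as the additional input.

Consider the game with parameters $m,n$, and suppose $X$ is bad for $(H,g)$. Call $L$ *needed* if it occurs in $X$, or if $X$ ceases to be bad for $(H,g)$ when all tuples are restricted to $\mathcal L-\{L\}$. Put $N_0=n$ and $N_s=n+2^nN_{s-1}$. We show that at most $N_s$ languages are needed when $\sum g_j\le s$.

This is clear for $s=0$. For the induction step, fix a move at $X$, and choose for every $k$ a tuple $Y^k\supseteq X[k]$ that is bad for the resulting state. At most $N_{s-1}$ languages are needed for all but finitely many $Y^k$. Collect these languages over the fewer than $2^n$ moves, and add the members of $X$. If $L$ is outside this collection then, for each move, infinitely many $Y^k$ avoid $L$ and remain bad in $\mathcal L-\{L\}$. Hence $X$ remains bad, and $L$ is not needed.

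If some tuple were bad for the initial state, then, since $\mathcal L$ is infinite, it would remain bad in some $\mathcal L-\{L\}$. This contradicts the first paragraph and Theorem 4. ∎

For fixed $c$, let $e_m(\mathcal L)$ be the least $e$ such that $\mathcal L$ is $(m,m+e)$-$\mathbf{Sep}_c$-learnable, or $\infty$ if there is none. Larger values of $e$ also suffice, since extra texts can be ignored.

**Corollary 15.** *For every infinite automatic class,*
$$\nu_c=e_1\le e_2\le e_3\le\dots\le\tau_c\le(c+2)\,\nu_c.$$

**Proof.** The equality is Theorem 8, and monotonicity is Theorem 14.

Suppose $\mathcal S$ is finite and $\mathcal L-\mathcal S$ is not $c$-hard. By Theorem 8 with $n=1$, this class is learnable from one text with $c$ mind changes. Run such a learner on every text, ignoring any changes after the first $c+1$. It fails on at most $|\mathcal S|$ texts, so $e_m\le\tau_c$.

Finally, suppose $\nu_c$ is finite. By Lemma 7(b), a maximal family of pairwise disjoint $(c+1)$-paths involves at most $(c+2)\nu_c$ languages. By Lemma 7(a), deleting these languages leaves a class that is not $c$-hard. ∎

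Theorem 13 lets us compute the numbers $e_m$ for a family of examples. Let $z_0,\dots,z_s$ be distinct letters. Let $\mathcal C(\ell_1,\dots,\ell_s)$ consist of the languages $\{z_i,z_i^2,\dots,z_i^p\}$ for $1\le i\le s$ and $1\le p\le\ell_i$, together with all singletons $\{z_0^p\}$, $p\ge1$. This is an infinite automatic class. For $0\le t\le\ell$, put
$$v(t,\ell)=\min\left(t,\left\lfloor\frac{t(c+1)}{\ell-t+1}\right\rfloor\right).$$

**Proposition 16.** *The class $\mathcal C(\ell_1,\dots,\ell_s)$ is $(m,n)$-$\mathbf{Sep}_c$-learnable iff*
$$\sum_i\bigl(t_i-v(t_i,\ell_i)\bigr)\le n-m$$
*whenever $0\le t_i\le\ell_i$ and $\sum_i t_i\le n$.*

**Proof.** The first word of a text reveals its chain or its singleton. The learner waits for these words, answers the singletons, and applies Theorem 13 within each chain. If chain $i$ supplies $t_i$ texts, it learns at least $v_i=v(t_i,\ell_i)$ of them. This proves sufficiency.

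Suppose the numbers $t_i$ violate the inequality and some learner succeeds. Start with the lowest $t_i$ languages of each chain and $n-\sum t_i$ singletons. Whenever the learner has $m$ correct conjectures, it has more than $v_i$ in some chain $i$. Record these and shift within that chain, as in Theorem 13. Stop, without shifting, as soon as some chain $i$ is selected for the $(\ell_i-t_i+1)$-th time. Then $v_i+1\le t_i$ and $(v_i+1)(\ell_i-t_i+1)\le t_i(c+1)$, contrary to the definition of $v_i$. ∎

Directly from the formula for $v$, we have
$$t-v(t,c+2)\le1\ \text{ for all }t\le c+2,\text{ with equality for }t=1.\tag{1}$$

The next corollary answers question c). It also gives the exact price of requiring a finite learner to answer simultaneously.

**Corollary 17.** *(a) Some infinite automatic class is $(m,n+1)$-$\mathbf{Sep}_c$-learnable but not $(m,n)$-$\mathbf{Sep}_c$-learnable.*

*(b) Suppose $0<m'\le n'$. All infinite automatic $(m,n)$-$\mathbf{Sep}_0$-learnable classes are $(m',n')$-$\mathbf{TxtFin}$-learnable iff $n'-m'\ge2(n-m)$.*

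**Proof.** (a) Apply Proposition 16 and (1) to $n-m+1$ chains of length $c+2$.

(b) By [JK16, Theorems 28 and 29], an infinite automatic class is $(m',n')$-**TxtFin**-learnable iff $\tau_0\le n'-m'$. By Corollary 15, $(m,n)$-$\mathbf{Sep}_0$-learnability implies $\tau_0\le2(n-m)$.

For sharpness, take $\mathcal C(3,\dots,3)$ with $n-m$ chains, so that $\tau_0=2(n-m)$. For $c=0$ we have $t-v(t,3)\le1$ for all $t\le 3$. Hence this class is $(m,n)$-$\mathbf{Sep}_0$-learnable. ∎

Finally, we answer question a). Part (i) below applies to every pair $m<n$ once $c$ is large enough. Part (ii) applies to every $c$ once the frequency $m/n$ is at most $1/5$.

**Theorem 18.** *Suppose that*

*(i) $(n-m)(c+1)\ge2m(m+1)$, or*

*(ii) $n\ge5m-1$.*

*Then some infinite automatic class is $(m,n)$-$\mathbf{Sep}_c$-learnable but not $(m+1,n+1)$-$\mathbf{Sep}_c$-learnable.*

**Proof.** Put $e=n-m$ and $G=c+1$.

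(i) For a single chain, only the values $t=e+j$ with $1\le j\le m$ can violate the condition of Proposition 16. Rearranging $v(e+j,\ell)\ge j$ shows that $\mathcal C(\ell)$ is $(m,m+e)$-$\mathbf{Sep}_c$-learnable iff
$$\ell\le e+c+\min_{1\le j\le m}\left(j+\frac{eG}{j}\right).\tag{2}$$
Here the inequalities for $j$ with $e+j>\ell$ hold automatically. If $eG\ge2m(m+1)$, the minimum is attained at $j=m$, and it drops by at least $1$ when $j=m+1$ is admitted. Take $\ell$ to be the integer part of the right side of (2).

(ii) Let $a=\lceil3/G\rceil$ and $\ell=(G+1)(a+1)-1$. Then $1\le a\le3$, $aG\ge3$ and $(a-1)G\le2$. For $j\geq 1$ and $t=a+2j-1\le\ell$, we have
$$tG-j(\ell-t+1)=(j-1)\bigl(2j-(a-1)G\bigr)\ge0,$$
so $v(t,\ell)\ge j$. Since $v$ is nondecreasing in $t$, it follows that $t\le a+2v(t,\ell)$, that is,
$$t-v(t,\ell)\le a+v(t,\ell)\qquad(0\le t\le\ell).\tag{3}$$
Moreover, $aG\ge3$ gives
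$$v(a+2,\ell)=\left\lfloor\frac{(a+2)G}{(a+1)G-1}\right\rfloor=1.\tag{4}$$

Put $p=n+1-(a+2)m\ge0$, so that $e+1=(a+1)m+p$. Take the class $\mathcal C$ with $m$ chains of length $\ell$ and $p$ chains of length $c+2$. Write $v_i=v(t_i,\ell_i)$.

If $\sum(t_i-v_i)\ge e+1$, then (1) and (3) give $\sum v_i\ge m$. Hence $\sum t_i\ge e+1+m>n$. By Proposition 16, the class is $(m,n)$-$\mathbf{Sep}_c$-learnable.

On the other hand, take $t_i=a+2$ in the long chains and $t_i=1$ in the short ones. Then $\sum t_i=n+1$, and (1) and (4) give $\sum(t_i-v_i)=e+1$. Hence the class is not $(m+1,n+1)$-$\mathbf{Sep}_c$-learnable. ∎

For example, with one answer per text, $\mathcal C(7)$ is $(1,4)$-learnable but not $(2,5)$-learnable. With three answers per text, the same class is $(1,2)$-learnable but not $(2,3)$-learnable.

## 8. Conclusion

The two ways of counting mind changes in parallel learning correspond to packing and covering of the same obstructions. When each text has its own allowance, frequency matters even for infinite automatic classes. For finite classes with $d\geq c$ languages absent from the input, the frequency that can always be guaranteed is $(c+1)/(d+1)$, up to rounding.

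Some problems remain open. For $m>1$, Theorem 4 decides learnability and Corollary 15 determines the necessary number of errors within a factor of $c+2$, but we have no structural characterization as simple as Theorem 8. We also do not know the exact set of triples $(m,n,c)$ for which the implication in question a) fails. Finally, it would be interesting to extend Theorems 8 and 10 to ordinal mind change bounds.
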